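# Learning without Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Beliefs are *hazy* if they have a small random component. They *agree* if any two players make the same forecast about each third player. Haze lets exactly rational players learn to predict one another, but drawing it privately makes them disagree. We ask whether the disagreement is needed. For payoff-independent haze with thin tails, we determine exactly which equilibria of a generic finite game can be learned with beliefs that agree. The answer depends only on how many actions each player has and how many she uses. With two players every equilibrium can be learned. With three or more, no completely mixed equilibrium can, however the haze is correlated. Yet every equilibrium becomes learnable once the players are given enough strictly dominated actions. The tail condition cannot be removed: in an open set of games, a version of the two-envelope paradox beats the count.

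---

Can rational players learn to predict one another without ever disagreeing? Foster and Young (1996) show that players who take exact best replies to deterministic, payoff-independent beliefs generally cannot learn a mixed equilibrium. They remove the obstacle by making beliefs slightly random, and conclude that determinism was to blame. But their remedy changes two things at once. Each player draws her haze privately, so two players who have seen the same history make different forecasts about a third. The three-player example that escapes their second impossibility result also rests on such a disagreement. Agreement, on the other hand, is built into fictitious play and into Bayesian learning with a common prior and independent types (Jordan, 1991). It is also what must be added to the epistemic conditions for Nash equilibrium when one passes from two players to three (Aumann and Brandenburger, 1995).

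The closest later work gives up either exact rationality or agreement. Kakade and Foster (2008) and Foster and Hart (2018) obtain approximate Nash play from a common forecast, but their players take approximate best replies. Replies are also smoothed in Foster and Young (2003). The static theories of Friedman and Mezzetti (2005) and Friedman (2022) keep exact best replies to random beliefs, but do not require the realized beliefs to agree. As far as we know, the question of whether one can have both has not been raised.

In this paper we show that randomness alone is often not enough. If beliefs agree, a player knows everything that her opponents believe except what they believe about her. This tells her something about what they will do. Our first result is that, in an open set of games, these leaks keep the prediction error above a fixed constant in every period. The haze may be arbitrarily small and arbitrarily correlated, and may depend on the history in any way.

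In the last part of the paper we show that the leaks can be plugged by beliefs about actions that nobody plays. The tiny probabilities assigned to unused actions can serve as a mask. A dimension count says exactly when there are enough of them, and it is the same count that drives the impossibility result.

## 2. An impossibility theorem under agreement

There are $n\ge2$ players. Player $i$ has a finite set $X_i$ of $m_i\ge2$ actions, a set $\Delta_i$ of mixed strategies, and a payoff function $u_i$. Let $\Delta=\prod\Delta_i$. Actions are publicly observed. "Almost every game" refers to Lebesgue measure on payoffs, and $|\cdot|$ is the $\ell^1$ norm. The letters $c$ and $C$ denote positive constants, which may depend on the game and on the equilibrium under discussion.

Agreement means that all beliefs can be read off a single vector $p\in\Delta$:

$$\text{the belief of each player } i \text{ is } p_{-i}. \tag{A}$$

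We can think of $p_k$ as the reputation of player $k$, which is known to everyone but her. With two players (A) is no restriction.

A *learning process* assigns to each finite history $h$ a distribution $\omega(h)$ on $\Delta$, called the *haze*. After $h$, a vector $p$ is drawn from $\omega(h)$. Player $i$ sees $p_{-i}$ and chooses an action $x_i$. As in Foster and Young (1996), players are myopically rational and beliefs are independent of the payoffs:

$$x_i \text{ is a best reply to } p_{-i}, \tag{R}$$

$$\text{the map } h\mapsto\omega(h) \text{ does not depend on } u. \tag{I}$$

The process has *thin tails* if there is a constant $K$ such that, after every history,

$$E f(p)^2\le K\,(E|f(p)|)^2\quad\text{for all polynomials } f \text{ of degree less than } n. \tag{T}$$

Point masses satisfy (T). Uniform distributions on parallelepipeds satisfy it with a common $K$: map the parallelepiped affinely to a cube, and use the equivalence of norms on a finite-dimensional space. In fact all log-concave distributions on $\Delta$ satisfy it with a common $K$ (Carbery and Wright, 2001). These include truncated normals with any covariance, and uniform distributions on convex sets.

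We turn to prediction. A *state* is a joint distribution of $(p,x)$, such as the one that follows a given history. It is *rational* if (R) holds almost surely. Let $\sigma_k$ be the distribution of $x_k$, and let $Q_i$ be the conditional distribution of $x_{-i}$ given $p_{-i}$. Write $[p_{-i}]$ for the product distribution on $X_{-i}$ that $p_{-i}$ represents. The *error* of the state is

$$e=E|p-\sigma|+\sum_i E\,\big|Q_i-[p_{-i}]\big|. \tag{1}$$

The first term asks that beliefs be close to strategies. The second asks that a player's belief still be accurate given the fact that she holds it, as in calibration (Foster and Vohra, 1997). When the players' belief-action pairs are independent, $Q_i=[\sigma_{-i}]$ and the second term adds no new requirement. Letting $e_t$ be the error in period $t$, we say that the players are *good predictors* along a path if

$$(e_1+\dots+e_t)/t\to0. \tag{P}$$

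The $i$th summand in (1) is the total variation norm of the difference between the laws of $(p_{-i},x_{-i})$ and $(p_{-i},x'_{-i})$, where $x'_{-i}$ is drawn from $[p_{-i}]$. Hence $e$ is a Lipschitz function of the state in total variation.

To measure how far a state is from a given $q\in\Delta$, put

$$r=|p-q|+\sum_i\big|Q_i-[q_{-i}]\big|,\qquad e_q=E\,r .$$

Since $|[p_{-i}]-[q_{-i}]|\le|p-q|$, and $\sigma_k$ is a marginal of $EQ_i$ for $i\neq k$, the triangle inequality gives

$$c\,e_q\le e+|\sigma-q|\le C\,e_q. \tag{2}$$

We can now describe the count. Let $q$ be a Nash equilibrium, let $S_k$ be the support of $q_k$, and let $d_k=|S_k|-1$. Player $k$ *mixes* if $d_k\ge1$. For a set $J$ of mixing players and any player $i$, define the *leak*

$$\ell_i(J)=\max\Big\{0,\ \sum_{j\in J\setminus\{i\}}d_j-(m_i-1)\Big\}.$$

The choices of the members of $J\setminus\{i\}$ are governed by $\sum d_j$ payoff differences. Player $i$ knows everything that determines these differences except the $m_i-1$ numbers in her own reputation. So she can compute $\ell_i(J)$ combinations of them. A nonempty set $J$ of mixing players *blocks* $q$ if

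$$\sum_{i\ne k}\ell_i(J)\ge d_k\qquad\text{for every } k\in J. \tag{3}$$

The sum runs over all players other than $k$. The equilibrium is *unblocked* if no set blocks it.

PROPOSITION 1. *Let a learning process satisfy* (A), (R), (I) *and* (T). *For almost every game and every $\varepsilon>0$ there is a $c>0$ such that, after any history with $e<c$, the strategy profile $\sigma$ is within $\varepsilon$ of an unblocked Nash equilibrium.*

COROLLARY. *Let $n\ge3$ and fix such a process. In almost every game whose equilibria are all completely mixed, the error exceeds a positive constant in every period on every path.*

The games whose equilibria are all completely mixed form an open set, because the equilibrium correspondence is upper hemicontinuous. One of them is Jordan's (1993) three-person matching pennies.

The proof uses two lemmas. Let $V_i$ be the space of vectors in $\mathbb R^{X_i}$ whose coordinates sum to zero, and let $W_i\subset V_i$ consist of those supported on $S_i$. Put $V=\bigoplus V_i$, $W=\bigoplus W_i$ and $W_J=\bigoplus_{k\in J}W_k$. Define the vector of *payoff gaps* $G_k(p)\in W_k$ by

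$$G_k(p)(a)=u_k(a,p_{-k})-\frac1{|S_k|}\sum_{b\in S_k}u_k(b,p_{-k}),\qquad a\in S_k .$$

Then $G=(G_1,\dots,G_n)$ vanishes at $q$. Let $A:V\to W$ be its derivative at $q$, with blocks $A_{ki}:V_i\to W_k$. Note that $A_{kk}=0$. We write $G_J$ and $A_J$ for the components in $W_J$, and set

$$U_i(J)=A_J(V_i),\qquad Z_k(J)=\bigcap_{i\ne k}U_i(J).$$

LEMMA 1. *Almost every game has finitely many equilibria, and each has the following properties.*

*(a) It is regular: unused actions are strictly inferior, and the restriction of $A$ to $W$ is invertible.*

*(b) For every nonempty set $J$ of mixing players and every $i$, $U_i(J)$ has codimension $\ell_i(J)$ in $W_{J\setminus\{i\}}$.*

*(c) For every such $J$ and every $k\in J$, $Z_k(J)$ is a subspace of $W_k$ of dimension $\max\{0,\,d_k-\sum_{i\ne k}\ell_i(J)\}$. If it is not zero, it contains a vector whose coordinates on $S_k$ are distinct.*

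PROOF. Finiteness and (a) are due to Harsanyi (1973).

Fix the supports, and suppose for the moment that the blocks $A_{ki}$, $k\ne i$, are independent standard Gaussian matrices in orthonormal bases. Then the $U_i(J)$ are independent, uniformly distributed subspaces of the spaces $W_{J\setminus\{i\}}$, with the codimensions in (b). Since $U_i(J)$ has no component in $W_i$, we have $Z_k(J)\subset W_k$.

For $i\ne k$, the subspaces $U_i(J)\cap W_k$ are independent, and their distributions are invariant under rotations of $W_k$. Their codimensions in $W_k$ are almost surely $\min\{d_k,\ell_i(J)\}$. So their intersection almost surely has the dimension in (c). Its distribution is also rotation invariant. If it is not zero, it therefore lies almost surely in none of the hyperplanes $\{z(a)=z(b)\}$, and hence not in their union. Thus (b) and (c) fail only for a null set $N$ of matrices $A$.

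It remains to pass from matrices to games. The linear map $u\mapsto G$ is onto the space $\mathcal G$ of $W$-valued maps whose $k$th component is multi-affine in $p_{-k}$. A member of $\mathcal G$ that vanishes at $q$ has the form $A(p-q)+H(p-q)$, where $H$ collects the terms of degree at least two. Let $q$ range over the affine hull of the profiles with the given supports, which has the same dimension as $W$. Then $(q,A,H)\mapsto G$ is a polynomial map between spaces of equal dimension. It sends the null set $\{A\in N\}$ to a null subset of $\mathcal G$, whose preimage in payoff space is null. There are finitely many choices of supports, so the lemma follows. ∎

LEMMA 2. *Let $q$ be an equilibrium with the properties in Lemma 1, and let $J$ block $q$. There is a constant $C$ such that, in every rational state,*

$$E|G_J(p)|\le C\,\big(e_q\cdot E|G_J(p)|^2\big)^{1/2}. \tag{4}$$

PROOF. Fix $k\in J$. Let $\mathbf 1_{x_k}$ be the unit vector of $k$'s action, and consider the bet

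$$Y_k=(\mathbf 1_{x_k}-q_k)\cdot G_k(p).$$

We show that rationality makes this bet favorable, while prediction makes it nearly fair.

If $x_k\in S_k$, then $x_k$ maximizes $G_k(p)$ over $S_k$. The coordinates of $G_k(p)$ sum to zero and $q_k$ is positive on $S_k$, so $Y_k\ge c|G_k(p)|$. If $x_k\notin S_k$, then $|p-q|$ is bounded away from zero by (a). In both cases

$$Y_k\ge c|G_k(p)|-C|p-q|\,|G_J(p)|. \tag{5}$$

Next we identify what a player $i$ knows about the gaps. For fixed $p_{-i}$, $G_J$ is an affine function of $p_i$. Its linear part maps $V_i$ into $W_{J\setminus\{i\}}$. By (b) this map has the largest possible rank at $q_{-i}$, so its rank is constant nearby. The orthogonal projection of $W_J$ onto the complement of its range is therefore smooth in $p_{-i}$ near $q_{-i}$.

Multiply this projection by a smooth cutoff function that equals one at $q_{-i}$ and vanishes outside a small neighborhood. Call the result $P_i(p_{-i})$. It is Lipschitz in $p_{-i}$, the kernel of $P_i(q_{-i})$ is $U_i(J)$, and

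$$f_i=P_i(p_{-i})\,G_J(p)$$

does not depend on $p_i$. Thus $f_i$ is a function of $i$'s belief, and $|f_i|\le C|G_J(p)|$.

By (3) and (c), the kernels of the maps $P_i(q_{-i})$, $i\ne k$, meet only at zero. So there are fixed linear maps $M_{ki}:W_J\to W_k$ such that $\sum_{i\ne k}M_{ki}P_i(q_{-i})$ is the projection onto $W_k$. It follows that

$$\Big|G_k(p)-\sum_{i\ne k}M_{ki}f_i\Big|\le C|p-q|\,|G_J(p)|. \tag{6}$$

Conditioning on $p_{-i}$ gives, for each $i\neq k$,

$$E\big[(\mathbf 1_{x_k}-q_k)\cdot M_{ki}f_i\big]\le C\,E\big[\,|Q_i-[q_{-i}]|\;|G_J(p)|\,\big]. \tag{7}$$

Combining (5)–(7) and summing over $k\in J$, we obtain $E|G_J|\le C\,E[\,r\,|G_J|\,]$. Since $r$ is bounded, $Er^2\le Ce_q$, and (4) follows from the Cauchy–Schwarz inequality. ∎

Proof of Proposition 1. Call $p$ a *tie* if two actions of some player $i$ have the same payoff against $p_{-i}$. For each $p$, the games in which it is a tie form a finite union of hyperplanes. There are countably many histories. So by (I) and Fubini's theorem, in almost every game ties have probability zero after every history. Fix such a game that also satisfies Lemma 1.

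If the proposition fails, there is a sequence of histories along which $e\to0$ and $\sigma\to q$, where $q$ is not an unblocked equilibrium. By (2), $e_q\to0$. Each action in the support of $q_k$ is then played with probability bounded away from zero, while $p\to q$ in probability. Such an action is a best reply to beliefs arbitrarily near $q_{-k}$, and hence to $q_{-k}$. Thus $q$ is a Nash equilibrium, and some set $J$ blocks it.

Applying (T) to each coordinate of $G_J$ and using Minkowski's inequality, we have $E|G_J|^2\le K(E|G_J|)^2$. Hence (4) gives

$$E|G_J|\le C\sqrt{Ke_q}\;E|G_J|.$$

Once $e_q$ is small, this forces $G_J(p)=0$ almost surely. Then $p$ is almost surely a tie, a contradiction.

For the corollary, let $q$ be completely mixed, let $J$ contain all the players, and put $d=\sum d_j$. Since $m_i-1=d_i$, we have $\ell_i(J)\ge d-2d_i$. Therefore

$$\sum_{i\ne k}\ell_i(J)\ge(n-3)d+2d_k\ge d_k,$$

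so $J$ blocks $q$. ∎

The step that excludes ties is the counting argument of Foster and Young (1996), who attribute it to Jordan. The absence of exact indifference also lies behind Foster and Young's (2001) impossibility theorem for Bayesian players; see Du (2012) for a related static result. Haze overcomes that obstacle when it is the only one. The additional obstacle here is Lemma 2, which is a no-trade argument in the spirit of Milgrom and Stokey (1982) and Sebenius and Geanakoplos (1983). No single opponent need be able to compute the favorable bet $Y_k$. It is enough that $Y_k$ is nearly a sum of bets that they can compute separately.

Lemma 2 yields two further conclusions about a completely mixed equilibrium $q$ of a generic game with $n\ge3$.

First, the lemma does not use (I). Suppose that the haze has thin tails but may depend on the payoffs. Then a small $e_q$ forces $G(p)=0$, so beliefs are *exactly* an equilibrium almost surely. This is the rigidity that Foster and Young (1996, Proposition 2) found for two players with deterministic beliefs, and that their example shows can fail for three. Agreement restores it, even when haze is allowed.

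Second, agreement need not be exact. Let $i$ hold a belief $b_i$, let $Q_i$ be conditioned on $b_i$, and put $\delta=\sum|b_i-p_{-i}|$ for some thin-tailed $p$. Evaluate $G_k$ at $b_k$ in deriving (5), and $f_i$ at $b_i$ in deriving (7). These functions are Lipschitz, so the only effect is to add $C\,E\delta$ to the right side of (4). For small $e_q$ we obtain $E|G(p)|\le C\,E\delta$. Regularity and (T) also give

$$E|G(p)|\ge c\,E|p-q|-C\,(E|p-q|)^2.$$

Hence $E|p-q|\le C\,E\delta$ when $e_q$ is small. Good predictors must disagree by at least a fixed fraction of their distance from the equilibrium.

## 3. Impossibility without thin tails

Before turning to the positive result, we give two cases in which no assumption on the haze is needed. The first occurs when many players mix.

PROPOSITION 2. *Suppose that at the equilibrium $q$ some player $i$ faces at least $m_i$ mixing opponents. Then $e_q$ is bounded away from zero over all rational states in which ties have probability zero.*

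PROOF. Choose $m_i$ mixing opponents $k$, and two actions $a_k,b_k\in S_k$ for each. Put $g_k(p)=u_k(a_k,p_{-k})-u_k(b_k,p_{-k})$. For fixed $p_{-i}$, the vector $g\in\mathbb R^{m_i}$ is an affine function of $p_i$, which has only $m_i-1$ degrees of freedom. So there is a $\lambda\ne0$ such that $\lambda\cdot g$ is a nonnegative constant.

Suppose that each chosen $k$ plays $b_k$ if $\lambda_k>0$, and $a_k$ otherwise. In the absence of ties this requires $\lambda\cdot g<0$, which is impossible. Thus $Q_i$ almost surely gives probability zero to some profile in the support of $[q_{-i}]$. ∎

If no player uses more than two actions, every blocked equilibrium satisfies this hypothesis, since $\ell_i(J)>0$ then means $|J\setminus\{i\}|\ge m_i$. In particular, Proposition 1 holds without (T) in all two-action games.

The second case concerns *polymatrix* games, in which a player's payoff is a sum of terms that each involve a single opponent.

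PROPOSITION 3. *Let $q$ be a completely mixed equilibrium of a polymatrix game with $n\ge3$. Suppose that $A$ is invertible, and remains so when the rows and columns of any one player are deleted. Then $\Pr(p\ne q)\le C\,e_q$ in every rational state.*

When all players have the same number of actions, the hypothesis on $A$ holds for almost every polymatrix game. Indeed, each determinant involved is nonzero at a block-cyclic permutation matrix.

PROOF. Put $v=p-q$, so that $G(p)=Av$. We replace the bet $Y_k$ by bounded bets. For distinct $k$ and $i$, write $y=A_{ki}v_i$ and $z=G_k(p)-y$. Let $\phi(t)=t/(|t|+|v_k|)$, with $\phi(0)=0$, and define

$$F_{ki}(a)=\sum_{b\in X_k}\big[\phi(y_a-y_b)+\phi(z_a-z_b)\big].$$

The terms in $z$ are known to player $i$, and the terms in $y$ are known to any third player. Each of the two groups is bounded and sums to zero over $a$. Conditioning each group on the belief of a player who knows it gives

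$$E[F_{ki}(x_k)/q_k(x_k)]\le Ce_q.$$

Now $\phi$ is odd and nondecreasing, and $x_k$ maximizes $y+z$. So every bracket is nonnegative at $a=x_k$. Hence $F=\sum_{k\ne i}F_{ki}(x_k)$ is nonnegative and $EF\le Ce_q$. It remains to show that $F$ is bounded away from zero when $v\ne0$.

Suppose not. Since $F$ is unchanged when $v$ is multiplied by a positive number, there is a sequence with $|v|=1$ and $F\to0$. We may assume that $v\to v^*$, and that $|v_n|$ is the smallest of the $|v_i|$ throughout.

We claim that if $|v_i|\le C|v_k|$ along the sequence for some $i\ne k$, then $(Av^*)_k=0$. When $v_k=0$ we have $y=0$, so $F_{ki}(x_k)$ is an integer that vanishes only if $G_k=0$. When $v_k\ne0$, the numbers $(y_a-y_b)/|v_k|$ are bounded. Each bracket tends to zero at $a=x_k$, and $t/(1+|t|)$ has a continuous inverse on $(-1,1)$. So $(y_a-y_b+z_a-z_b)/|v_k|\to0$ for $a=x_k$ and every $b$. This proves the claim.

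Taking $i=n$ shows that $(Av^*)_k=0$ for all $k<n$. The matrix with player $n$ deleted is invertible and $v^*\neq0$, so $v_n^*\ne0$. The claim now applies to $k=n$ as well. Thus $Av^*=0$, a contradiction. ∎

## 4. Hiding behind unused actions

Imagine several people with numbers pinned to their backs. Each makes a decision according to a weighted sum of the numbers she can see. Everyone sees most of the inputs to everyone else's decision, so the decisions are easy to guess. To make them hard to guess, one can add large random amounts to the numbers, chosen so that they cancel in every weighted sum. If there are as many independent sums as numbers, no such cancellation is possible. Spare numbers make room for it. In a game, the spare numbers are the probabilities assigned to unused actions.

THEOREM 1. *For every nonempty open set $O\subset\Delta$ there is a learning process satisfying* (A), (R), (I) *and* (T) *with the following property. In almost every game that has an unblocked equilibrium in $O$, the players are good predictors on every path. Moreover, as $t\to\infty$ through the periods that are not perfect squares, $e_t\to0$ and the strategy profile approaches the set of Nash equilibria in the closure of $O$.*

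Some consequences are worth noting before the proof. Taking $O=\Delta$ gives one process that succeeds in almost every game with an unblocked equilibrium. By Proposition 1, no process satisfying the four conditions succeeds on a positive-measure set of other games. Letting $O$ range over a countable base gives a list of processes, fixed in advance, that learns each unblocked equilibrium of almost every game. In this sense *the equilibria that can be learned without disagreement are exactly the unblocked ones.*

Pure equilibria are always unblocked. With two players, regularity implies $d_1=d_2$, so all leaks are zero and every regular equilibrium is unblocked.

Suppose next that each player has $m$ actions and uses $s\ge2$ of them. Leaks increase with $J$, so we need only test the set of all players. The equilibrium is unblocked exactly when

$$\frac{s-1}{m-1}<\frac{n-1}{n(n-2)}.$$

For three players the threshold is two thirds.

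Finally, adding strictly dominated actions raises the $m_i$ without changing the equilibria. Once $m_i-1\ge\sum_{j\ne i}d_j$ for all $i$, nothing leaks. Near three-person matching pennies, for example, almost no game can be learned with agreeing beliefs, whatever the tails. Give each player one strictly dominated action, and almost every resulting game can be learned.

The proof has two parts. The first constructs a good haze for a known game. It borrows the idea of a widely dispersed common component from global games (Carlsson and van Damme, 1993), and the idea of hiding a secret in an intersection of subspaces from Blakley (1979). The second part finds such a haze without knowing the game.

LEMMA 3. *Let $q$ be an unblocked equilibrium with the properties in Lemma 1. For every $\varepsilon>0$, each neighborhood of $q$ in $\Delta$ contains a full-dimensional parallelepiped such that $e_q<\varepsilon$ when $p$ is uniform on it and the players are rational.*

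PROOF. *Ordering the players.* The set of all mixing players does not block $q$, so one of its members violates (3), unless the set is empty. Remove her and repeat. This labels the mixing players $1,\dots,L$ so that $k$ violates (3) for $J_k=\{k,\dots,L\}$. By Lemma 1(c), we can choose $z_k\in Z_k(J_k)$ with distinct coordinates on $S_k$.

*One coordinate for each choice.* List $S_k$ as $a_1,\dots,a_s$ in increasing order of $z_k$. Put $t_0=0$ and $t_j=q_k(a_1)+\dots+q_k(a_j)$. Choose $w_k\in W_k$ so that $w_k+t_jz_k$ has equal coordinates at $a_j$ and $a_{j+1}$, for $1\le j<s$. In $w_k+\theta z_k$, the coordinate at $a_{j+1}$ then exceeds the coordinate at $a_j$ by

$$(\theta-t_j)\,\big(z_k(a_{j+1})-z_k(a_j)\big).$$

So $a_j$ is the unique maximizer on $S_k$ when $t_{j-1}<\theta<t_j$.

Let $\theta_k$ be uniform on $[0,1]$, and let $y_k$ be the action whose interval contains it. Then $y_k$ has distribution $q_k$. For a player who does not mix, let $y_k$ be her equilibrium action. Fix a small $\eta>0$ and put

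$$\xi_k=w_k+\theta_kz_k+\eta\zeta_k,$$

where $\zeta_k$ is uniform on a unit cube in a complement of $z_k$ in $W_k$.

*The mask.* Let $T=\ker A$, and let $R:W\to W$ be the inverse of the restriction of $A$ to $W$. By regularity $V=T\oplus W$. So the coordinates on unused actions form a coordinate system for $T$. Let $\tau$ be uniform on the part of $T$ where all these coordinates lie in $[1,2]$. Take $\tau$ and all the $\theta_k,\zeta_k$ to be independent, and set

$$v=\tau+\sum_{k=1}^L\eta^{2k}R\,\xi_k,\qquad p=q+\rho v. \tag{8}$$

For small $\rho>0$, $p$ is uniform on a full-dimensional parallelepiped in $\Delta$ close to $q$, and no unused action is a best reply. As $\rho\to0$ with $\eta$ fixed,

$$G_k(p)/\rho\to(Av)_k=\eta^{2k}\xi_k.$$

Hence $\Pr(x\ne y)\to0$ if we let first $\rho\to0$ and then $\eta\to0$.

*Secrecy.* Fix a player $i$ and a mixing player $k\ne i$. Since $z_k\in U_i(J_k)$, there is a $v'\in V_i$ with $A_{J_k}v'=z_k$. Then $A(Rz_k-v')$ has no component in $W_{J_k}$, so

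$$Rz_k=v'+\tau'+\sum_{j<k}R\,\xi'_j \tag{9}$$

for some $\tau'\in T$ and $\xi'_j\in W_j$ that do not depend on $\eta$.

Player $i$ sees only $v_{-i}$, to which $v'$ contributes nothing. By (8) and (9), changing $\theta_k$ by an amount $\gamma\in[-1,1]$ has the same effect on $v_{-i}$ as translating $\tau$ by $\gamma\eta^{2k}\tau'$ and each $\xi_j$, $j<k$, by $\gamma\eta^{2(k-j)}\xi'_j$. All these translations are $O(\eta^2)$.

Given $y$ and $\theta_k$, the variables being translated are independent of each other and of the remaining terms of (8). They are uniform on parallelepipeds whose edges have fixed directions and lengths at least $c\eta$. The translations therefore change their joint distribution by $O(\eta)$ in total variation. Thus the conditional distribution of $v_{-i}$ given $y$ changes by $O(\eta)$ when $y_k$ is changed.

This holds for each mixing $k\ne i$, and the components of $y$ are independent. So the joint distribution of $(v_{-i},y_{-i})$ is within $O(\eta)$ of the product of its marginals, the second of which is $[q_{-i}]$. Since $p_{-i}$ and $v_{-i}$ carry the same information,

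$$E\big|Q_i-[q_{-i}]\big|\le C\eta+2\Pr(x\ne y).$$

Choosing first $\eta$ and then $\rho$ small enough gives $e_q<\varepsilon$. ∎

In almost every game the ties form a closed null subset of $\Delta$. Outside it, the profile $B(p)$ of best replies is unique and locally constant. An absolutely continuous haze $\omega$ therefore determines a unique rational state, whose error we denote by $e(\omega,u)$.

LEMMA 4. *Let $\Omega$ be a nonempty family of absolutely continuous distributions on $\Delta$. There is a process satisfying* (A), (R) *and* (I) *that uses point masses in periods $1,4,9,\dots$ and members of $\Omega$ in all other periods, with the following property. In almost every game and on every path, $e_t\to\inf_{\omega\in\Omega}e(\omega,u)$ along the non-square periods.*

PROOF. Since $L^1$ is separable, $\Omega$ contains a sequence $\omega_1,\omega_2,\dots$ that is dense in total variation. The error is continuous in total variation, so it has the same infimum over this sequence as over $\Omega$.

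Fix a dense sequence $\pi_1,\pi_2,\dots$ in $\Delta$. In almost every game no $\pi_j$ is a tie. In period $j^2$ the process sets $p=\pi_j$, and the actions taken reveal $B(\pi_j)$.

Let $B_N(p)$ be the value of $B$ at the first of the points nearest to $p$ among $\pi_1,\dots,\pi_N$. Let $\hat e_N(\omega,u)$ be the error of the state in which $p$ has distribution $\omega$ and $x=B_N(p)$. After period $N^2$ this number is a function of the public history. Since $B_N\to B$ almost everywhere, the states converge in total variation. So $\hat e_N(\omega_j,u)\to e(\omega_j,u)$ for every $j$ and almost every $u$.

Let $\mu$ be a standard Gaussian measure on payoffs. We can choose $N_1<N_2<\cdots$ so that

$$\mu\Big\{u:\ \max_{j\le s}\big|\hat e_{N_s}(\omega_j,u)-e(\omega_j,u)\big|>1/s\Big\}\le2^{-s}.$$

In a non-square period $t$, let $s$ be the largest index with $N_s^2<t$. The process uses the first of $\omega_1,\dots,\omega_s$ that minimizes $\hat e_{N_s}$, or $\omega_1$ if there is no such index. By the Borel–Cantelli lemma, in almost every game

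$$e_t\le\min_{j\le s}e(\omega_j,u)+2/s$$

for all large non-square $t$. This proves the lemma. ∎

Proof of Theorem 1. Apply Lemma 4 to the family of uniform distributions on full-dimensional parallelepipeds in $O$. The resulting process satisfies (T). If a game as in Lemma 1 has an unblocked equilibrium in $O$, then the infimum is zero by Lemma 3 and (2). So $e_t\to0$ along the non-square periods, and (P) follows because errors are bounded.

Every limit point of the strategy profiles along these periods lies in the closure of $O$, since $E|p-\sigma|\to0$. It is a Nash equilibrium by the argument in the proof of Proposition 1. ∎

This process is closely coordinated. Its purpose is to show that Proposition 1 cannot be improved, and we do not offer it as a description of behavior.

We close with a variant of the construction, which shows that (T) cannot be dropped from Proposition 1. It uses the device behind the two-envelope paradox (see Nalebuff, 1989): if the logarithm of a number is spread over a long interval, one cannot tell whether the number has been doubled.

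PROPOSITION 4. *There are a nonempty open set of $3\times3\times3$ games, each with a unique equilibrium that is blocked, and a process satisfying* (A), (R) *and* (I), *such that the players are good predictors in almost all of these games.*

PROOF. Let player 3 have a strictly dominant action, against which players 1 and 2 play zero-sum rock-paper-scissors. Every nearby game has a unique equilibrium $q$. It is regular, with $d_1=d_2=2$ and $d_3=0$. Since $\ell_3(\{1,2\})=2$, the set $\{1,2\}$ blocks $q$.

Identify $V_3$ with $\mathbb R^2$ through the weights $(s,t)$ on the two dominated actions. Choose the payoffs of players 1 and 2 against these actions so that, up to adding a constant to all three coordinates,

$$A_{13}(s,t)=(0,\ s-4t,\ 2s-9t),\qquad A_{23}(s,t)=(0,\ s,\ 2s-t).$$

Let $\alpha=(3,\tfrac92,6)$ and $\beta=(-1,\tfrac12,2)$. Then $A_{13}(\alpha_a,1)$ has its unique maximum at action $a$, and $A_{23}(\beta_b,1)$ has its unique maximum at action $b$. This remains true in nearby games. Note that $1\le\alpha_a-\beta_b\le7$.

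Draw $a$ from $q_1$, $b$ from $q_2$, $\log\lambda$ uniformly from $[-N,0]$, and $\zeta$ uniformly from a cube in $W$. Take $\tau$ and $R$ as in Lemma 3, with all draws independent. Put

$$w=\lambda\big(A_{13}(\alpha_a,1),\ A_{23}(\beta_b,1)\big),\qquad p=q+\rho\big(\tau+\eta R(w+\eta\zeta)\big).$$

This haze is absolutely continuous. If $\eta$ is small given $N$, and $\rho$ is small given $\eta$, then players 1 and 2 choose $a$ and $b$.

Suppose that $w=w'+Av'$ with $v'\in V_i$ bounded. Then $Rw-Rw'-v'\in T$. So, as in (9), replacing $w$ by $w'$ has the same effect on $p_{-i}$ as translating $\tau$ by $O(\eta)$. It changes the distribution of $p_{-i}$ given $(a,b,\lambda,\zeta)$ by $O(\eta)$ in total variation.

For $i=1$, the block $A_{21}$ is invertible, so we can take $w'=(w_1,0)$, which is independent of $b$. For $i=2$ we can likewise take $w'=(0,w_2)$, which is independent of $a$. For $i=3$, the choice $v'=\lambda(\beta_b,1)$ gives

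$$w'=\big(\lambda(\alpha_a-\beta_b)\,A_{13}(1,0),\ 0\big).$$

Changing $(a,b)$ shifts the logarithm of $\lambda(\alpha_a-\beta_b)$ by at most $\log7$. It therefore changes the distribution of $w'$ by $O(1/N)$.

Hence $e_q=O(1/N+\eta+\rho)$, which can be made arbitrarily small. Now apply Lemma 4 to the family of all absolutely continuous distributions. ∎

Thus the count (3) is exact for thin tails, while heavy tails can enlarge the set of learnable equilibria. Propositions 2 and 3 limit how far. We do not know whether, with three or more players, heavy tails can make a completely mixed equilibrium learnable on a set of games of positive measure.
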